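\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\F}{\mathbb{F}_p}
\newcommand{\im}{\operatorname{im}}

\begin{document}
\title{Short Proofs of Affine Uniformity and Key Ambiguity for the Dirichlet Convolution Cipher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for the Dirichlet Convolution Cipher}
\institute{}
\maketitle

\begin{abstract}
Sowa, Hassani Sangani, Bui, Harris and Norton encrypt a message by prefixing $k$ random symbols and taking the Dirichlet convolution of the resulting vector in $\F^N$ with a secret key. We give shorter proofs of their two principal theorems, for every prime $p$ and all $1\le k<N$.

The first theorem says that, for a fixed key and a fixed message, uniform salt makes the ciphertext uniform on an affine subspace. We read this off from the decryption formula. The second says which keys, with a prescribed first coefficient, produce the same masking subspace. We show that they form a coset of an explicit ideal. The proof divides one key by the other and inspects a single coordinate; it needs no induction and no computation with matrix entries.

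The same ideal shows that the undetermined key coefficients have no effect on the decrypted message. Hence the single-stage cipher with a reused key is broken by fewer than $k+3$ chosen plaintexts on average.

\keywords{Dirichlet convolution \and symmetric-key cryptography \and plaintext attacks \and equivalent keys}
\end{abstract}

\section{Introduction}

Multiplication by a secret unit of a finite ring,
\[
\zeta=\kappa*\alpha ,
\]
is a natural relative of the one-time pad. In the cipher of Sowa, Hassani Sangani, Bui, Harris and Norton~\cite{SHBHN}, the ring is $\F^N$ under Dirichlet convolution. The vector $\alpha$ consists of $k$ fresh random symbols, called the salt, followed by $N-k$ message symbols. Throughout, $p$ is any prime and $1\le k<N$. The analysis in~\cite{SHBHN} has two themes, each with one main theorem, and we reprove both in full.

The first theme is masking. The Affine Uniformity theorem \cite[Theorem~2]{SHBHN}, which its authors name as their principal result, concerns a fixed key and a uniform salt independent of the message. It states that, given the message, the ciphertext is uniform on a coset of a $k$-dimensional \emph{masking subspace}. The original proof computes a determinant, deduces the rank of the salt matrix, and transports the uniform distribution first to its image and then to a translate. Our proof of Theorem~\ref{thm:uniform} replaces these steps by one application of the decryption map. The original argument is already brief, so the saving here is modest.

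The second theme is key recovery, and here the saving is substantial. Repeated encryptions reveal the masking subspace. The Recoverability and Ambiguity theorem \cite[Theorem~3]{SHBHN} states that, once $\kappa_1$ is fixed, this subspace determines the coefficient $\kappa_r$, $r\le k$, if $r$ has a multiple in $(k,N]$, and leaves it free otherwise. The proof in~\cite{SHBHN}, the only earlier one known to us, uses an annihilation lemma for matrices, a linear compatibility operator, a vanishing statement for entries of matrix products, and an induction over the indices. Recovery for $N\ge2k$ is treated by a separate induction \cite[Proposition~3]{SHBHN}. We observe instead that two keys have the same masking subspace exactly when their quotient preserves the space of salts. The effect of that quotient on a basis vector is immediate from the multiplication rule. This proves Theorem~\ref{thm:ambiguity} in both regimes at once, and for all $N$ coefficients of the key.

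The ingredients are classical. The ring of arithmetic functions was studied by Cashwell and Everett~\cite{CE}, and its truncations, in characteristic zero, by Snellman~\cite{Snellman}. Sending a random element of a coset selected by the message is the coset coding of Ozarow and Wyner~\cite{OW}. Stabilizers of subspaces of an algebra are a standard tool; see \cite[Section~2.3]{MZ} and~\cite{BL}. Equivalent keys are familiar from multivariate cryptography~\cite{WP}. From~\cite{SHBHN} we take the two statements, the notion of an invisible index, the recovery of the masking subspace from encryptions of zero, and the device of choosing the least multiple of an index that exceeds $k$. What we add is the reduction to a stabilizer and its description by an ideal. No result of these papers is used in the proofs.

Sections~\ref{sec:algebra} and~\ref{sec:cipher} fix the notation. Sections~\ref{sec:masking} and~\ref{sec:attack} prove the two theorems. Section~\ref{sec:practical}, which those proofs do not need, makes the key recovery explicit. It also shows that neither theorem should be read as a guarantee of security under key reuse.

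\section{The Truncated Dirichlet Algebra}\label{sec:algebra}

Let $\mathcal L$ be the space $\F^N$, with standard basis $e_1,\dots,e_N$ and product
\[
(\alpha*\beta)_n=\sum_{d\mid n}\alpha_d\,\beta_{n/d},\qquad 1\le n\le N .
\]
Equivalently, the product is bilinear and
\begin{equation}\label{eq:basis}
e_r*e_s=
\begin{cases}
e_{rs},& rs\le N,\\
0,& rs>N.
\end{cases}
\end{equation}
Thus $\mathcal L$ is a commutative, associative algebra with identity $e_1$. A \emph{key} is an element $\kappa\in\mathcal L$ with $\kappa_1\ne0$. Every key has an inverse $\lambda$, since the equation $\lambda*\kappa=e_1$ is solved by the usual recursion
\begin{equation}\label{eq:inverse}
\lambda_1=\kappa_1^{-1},\qquad
\lambda_n=-\kappa_1^{-1}\sum_{d\mid n,\ d<n}\lambda_d\,\kappa_{n/d}\quad(n>1).
\end{equation}
The letter $\lambda$ will always denote the inverse of $\kappa$.

\section{Salted Encryption}\label{sec:cipher}

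A message $\epsilon\in\F^{N-k}$ is encrypted with a salt $\mu\in\F^k$ as
\[
\zeta=\kappa*(\mu,\epsilon)=B\mu+R\epsilon .
\]
Here $B$ and $R$ consist of the first $k$ and the last $N-k$ columns of the matrix of multiplication by $\kappa$. The receiver computes $\lambda*\zeta=(\mu,\epsilon)$ and keeps the last $N-k$ coordinates. The space of salts and the masking subspace are
\[
V=\operatorname{span}\{e_1,\dots,e_k\}
\qquad\text{and}\qquad
\im(B)=\kappa*V .
\]

\section{Uniformity from Decryption}\label{sec:masking}

We begin with the distribution of one ciphertext.

\begin{theorem}[Affine Uniformity]\label{thm:uniform}
Fix a key $\kappa$, and let the salt $\mu$ be uniform on $\F^k$ and independent of the message $\epsilon$. For every value $x$ taken by $\epsilon$ and every $z\in\F^N$,
\[
\Pr(\zeta=z\mid\epsilon=x)=
\begin{cases}
p^{-k},& z\in Rx+\im(B),\\
0,& \text{otherwise}.
\end{cases}
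\]
\end{theorem}

\begin{proof}
Decrypt $z$, writing $\lambda*z=(m,y)$. The event $\zeta=z$ is the event that $\mu=m$ and $\epsilon=y$. Given $\epsilon=x$, it has probability $p^{-k}$ if $y=x$ and $0$ otherwise. Finally, $y=x$ means that $z$ is an encryption of $x$, that is, $z\in Rx+\im(B)$. \qed
\end{proof}

\begin{remark}
The masking of individual coordinates is equally direct. We have $\zeta_n=\kappa_n\mu_1+w$, where $w$ depends only on $\mu_2,\dots,\mu_k$ and $\epsilon$. Under the hypotheses of the theorem, $\zeta_n$ is therefore uniform and independent of $\epsilon$ whenever $\kappa_n\ne0$.
\end{remark}

\section{Key Ambiguity under Repeated Inputs}\label{sec:attack}

We now ask what the masking subspace reveals about the key.

\subsection{The Graph Matrix}

Split $B$ into its first $k$ rows $B_0$ and its remaining rows $B_1$. The matrix $B_0$ is triangular with diagonal entries $\kappa_1$, so it is invertible. The \emph{graph matrix} of~\cite{SHBHN} is $A(\kappa)=B_1B_0^{-1}$. Substituting $y=B_0\mu$ gives
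\begin{equation}\label{eq:graph}
\kappa*V=\{(y,A(\kappa)y):y\in\F^k\}.
\end{equation}
Hence $A(\kappa)$ and the $k$-dimensional space $\kappa*V$ determine each other.

\subsection{The Ideal of Invisible Coefficients}

\begin{definition}
An index $r\in\{1,\dots,N\}$ is \emph{invisible} if no multiple of $r$ lies in $(k,N]$. Let $\mathcal I$ be the set of invisible indices, and put
\[
J=\operatorname{span}\{e_r:r\in\mathcal I\}.
\]
The indices in $\{1,\dots,k\}\setminus\mathcal I$ are called \emph{visible}.
\end{definition}

Every index in $(k,N]$ is a multiple of itself and of $1$, so $\mathcal I\subseteq\{2,\dots,k\}$. Thus $\mathcal I$ is the set $\mathcal I_{N,k}$ of \cite[Definition~1]{SHBHN}, and $J\subseteq V$.

\begin{lemma}[Stabilizer of the Salt Space]\label{lem:stab}
The space $J$ is an ideal of $\mathcal L$. If $u\in\mathcal L$ and $u_1=0$, then
\[
u*V\subseteq V\iff u\in J .
\]
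\end{lemma}

\begin{proof}
If $r$ is invisible and $rs\le N$, then $rs$ is invisible. By~\eqref{eq:basis}, $J$ is an ideal. In particular, $u\in J$ implies $u*V\subseteq J\subseteq V$.

If $u\notin J$, choose $r\notin\mathcal I$ with $u_r\neq0$, and let $jr$ be the least multiple of $r$ exceeding $k$. Since $r\notin\mathcal I$, we have $jr\le N$. Since $u_1=0$, we have $r\ge2$, so $j=\lfloor k/r\rfloor+1\le k$. Hence $e_j\in V$. But $(u*e_j)_{jr}=u_r\ne0$, so $u*e_j\notin V$. \qed
\end{proof}

\begin{theorem}[Recoverability and Ambiguity]\label{thm:ambiguity}
For keys $\kappa$ and $\kappa'$ with $\kappa'_1=\kappa_1$,
\[
A(\kappa')=A(\kappa)\iff\kappa'-\kappa\in J .
\]
In other words, once the first coefficient of the key is fixed:
\begin{enumerate}
\item the graph matrix determines every visible coefficient, and also every coefficient of index greater than $k$;
\item the invisible coefficients can be changed arbitrarily and independently, with no effect on the graph matrix.
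\end{enumerate}
The keys with first coefficient $\kappa_1$ and graph matrix $A(\kappa)$ form the affine space $\kappa+J$, of dimension $|\mathcal I|$.
\end{theorem}

\begin{proof}
Put $u=\lambda*(\kappa'-\kappa)$, so that $u_1=0$ and $\lambda*\kappa'=e_1+u$. Then
\begin{align*}
A(\kappa')=A(\kappa)
&\iff \kappa'*V\subseteq\kappa*V &&\text{by \eqref{eq:graph}}\\
&\iff u*V\subseteq V &&\text{on multiplying by $\lambda$}\\
&\iff u\in J &&\text{by Lemma~\ref{lem:stab}}\\
&\iff \kappa'-\kappa\in J &&\text{since $J$ is an ideal and $\lambda$ is a unit.}
\end{align*}
As $1\notin\mathcal I$, every element of $\kappa+J$ is a key with first coefficient $\kappa_1$. \qed
\end{proof}

\begin{remark}[The Threshold $N=2k$]
If $N\ge2k$, the interval $(k,N]$ contains $k$ consecutive integers, so every $r\le k$ has a multiple there and $J=0$. If $N<2k$, then $k\in\mathcal I$. Thus $A(\kappa)$ and $\kappa_1$ determine the whole key exactly when $N\ge2k$. This contains \cite[Proposition~3]{SHBHN}.
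\end{remark}

\begin{example}
For $N=6$ and $k=4$ we have $\mathcal I=\{4\}$. If $\kappa_1=1$, then
\[
A(\kappa)=
\begin{pmatrix}
\kappa_5&0&0&0\\
\kappa_6-2\kappa_2\kappa_3&\quad\kappa_3\quad&\kappa_2&\quad0\quad
\end{pmatrix}.
\]
This matrix determines $\kappa_2,\kappa_3,\kappa_5,\kappa_6$ and does not involve $\kappa_4$.
\end{example}

\section{Practical Consequences}\label{sec:practical}

This section concerns one stage of encryption under a fixed key, with $p$, $N$ and $k$ public. We make no claim about the multi-stage designs or evolving keys suggested in~\cite{SHBHN}.

\subsection{Explicit Recovery}

The recovery in \cite[Section~5.2]{SHBHN} is constructive. The following formula shows that nothing is lost in this respect: the graph matrix displays coefficients of the inverse key.

\begin{proposition}\label{prop:formula}
For $k<n\le\min(N,2k)$ and $1\le j\le k$,
\[
A(\kappa)_{n-k,\,j}=
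\begin{cases}
-\kappa_1\lambda_{n/j},& j\mid n,\\
0,& j\nmid n.
\end{cases}
\]
\end{proposition}

\begin{proof}
Let $y\in\F^k$ and $z=(y,A(\kappa)y)$. By~\eqref{eq:graph}, $\lambda*z\in V$. Every proper divisor of $n$ is at most $k$, so
\[
0=(\lambda*z)_n=\lambda_1\,(A(\kappa)y)_{n-k}+\sum_{j\mid n,\ j\le k}\lambda_{n/j}\,y_j .
\]
Compare the coefficients of $y_j$. \qed
\end{proof}

Suppose that $A(\kappa)$ and $\kappa_1$ are known, and let $r\ge2$ be visible. The least multiple $n$ of $r$ exceeding $k$ satisfies $n\le\min(N,k+r)\le\min(N,2k)$ and $n/r\le k$, so the proposition gives $\lambda_r$. Divisors of visible indices are visible. Hence~\eqref{eq:inverse}, with $\kappa$ and $\lambda$ interchanged, gives all the visible coefficients of $\kappa$.

Let $\kappa^\circ\in\kappa+J$ be the key whose invisible coefficients are zero. Its first $k$ coordinates now form a known vector $y$. By Theorem~\ref{thm:ambiguity}, it has graph matrix $A(\kappa)$. Since $\kappa^\circ\in\kappa^\circ*V$, equation~\eqref{eq:graph} gives
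\begin{equation}\label{eq:recovered}
\kappa^\circ=(y,A(\kappa)y).
\end{equation}

\subsection{Equivalent Keys and Key Reuse}

In~\cite{SHBHN} the invisible coefficients are presented as protection against plaintext substitution. They do prevent the graph matrix from determining the key, but decryption of the message does not depend on them.

\begin{corollary}\label{cor:equivalent}
If $\kappa'\in\kappa+J$, then $\kappa'$ and $\kappa$ decrypt every ciphertext to the same message.
\end{corollary}

\begin{proof}
Let $\lambda'$ be the inverse of $\kappa'$. For every $z\in\mathcal L$,
\[
\lambda'*z-\lambda*z=(\kappa-\kappa')*\lambda*\lambda'*z\in J\subseteq V .
\]
So the two decryptions differ only in the salt. \qed
\end{proof}

\begin{corollary}
Suppose that an adversary can obtain encryptions of chosen messages under a fixed key, with independent uniform salts. After an expected number of queries less than $k+3$, the adversary can compute a key that decrypts every message correctly.
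\end{corollary}

\begin{proof}
By Theorem~\ref{thm:uniform}, encryptions of zero are uniform on $\kappa*V$, and they are independent. When those seen so far span a subspace of codimension $i\ge1$ in $\kappa*V$, the next one enlarges it with probability $1-p^{-i}$. The expected number needed to span $\kappa*V$, and so to find $A(\kappa)$, is therefore
\[
\sum_{i=1}^k\frac1{1-p^{-i}}=k+\sum_{i=1}^k\frac1{p^i-1}\le k+\sum_{i=1}^k2^{1-i}<k+2 .
\]
One further query, with message $(1,0,\dots,0)$, returns
\[
\zeta=(y,A(\kappa)y)+\kappa*e_{k+1}
\]
for some $y\in\F^k$. The second summand vanishes in its first $k$ coordinates and equals $\kappa_1$ in coordinate $k+1$. Hence $y$ is read from $\zeta$, and $\kappa_1=\zeta_{k+1}-(A(\kappa)y)_1$. The adversary now computes $\kappa^\circ$ by~\eqref{eq:recovered}, and Corollary~\ref{cor:equivalent} applies. \qed
\end{proof}

The two theorems of~\cite{SHBHN} thus hold as stated. The further claim in its abstract, of information-theoretic security under key reuse for $p>2$, does not follow from them, and it fails for the single-stage cipher against chosen plaintexts.

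\end{document}
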